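\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\intr}{int}

\begin{document}
\title{Weak Reach-avoid Verification using Lyapunov Densities\\ without Volume Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov densities certify the weak reach-avoid property: almost every trajectory from an initial set reaches a target without leaving a safe set. The conditions of Xue (2023) force volume to expand along the exceptional trajectories, so for a dissipative system they are infeasible as soon as one initial state fails. For ordinary differential equations with $\mathcal C^2$ right-hand side on a bounded safe set, we give a weaker sufficient condition. The rate in the density inequality may be negative, provided it is compensated by a second-order term built from a linear matrix inequality. We then prove two converses. If the target has a regular boundary, the condition is necessary, with a $\mathcal C^1$ density. If the orbits confined to the safe region outside the target are hyperbolic and transversal, the condition has a strict \emph{polynomial} solution exactly when the weak property holds with a margin in the three sets. This covers saddle points, saddle cycles and horseshoes, whatever the sign of the divergence. Two examples separate the new condition from the earlier ones.
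\end{abstract}

\section{Introduction}
A reach-avoid specification asks that a system arrive at a target and remain safe on the way. In a system with several attractors it often cannot hold for every initial state, because the boundaries between the basins are invariant. The appropriate requirement is then the weak one, which disregards a set of initial states of measure zero.

Prajna and Rantzer \cite{PR} verified the weak property with Lyapunov densities. Xue \cite{Xue} relaxed their condition to $\dv(\rho f)\ge\lambda\rho$ with a positive rate $\lambda$. In both works the exceptional set is shown to be null because its volume would otherwise grow without bound. However, the stable manifold of a saddle is null owing to a single unstable direction, even when volume contracts. These conditions therefore fail for systems as simple as the damped Duffing oscillator.

In this paper we remove the requirement $\lambda>0$. An indefinite matrix function $S$, which solves a linear matrix inequality, detects the unstable directions. We show that, on average over any set of trapped states, instability contributes to the certificate a term $\tr(S\nabla^2U)$, as a diffusion would. This term may offset a negative rate. All unknowns are functions of the state alone.

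Our contributions, for $\mathcal C^2$ vector fields and bounded safe sets, are as follows.
\begin{enumerate}
\item We give a sufficient condition for the weak reach-avoid property that contains \cite[Theorem 1]{Xue} as a special case and is strictly weaker (Theorem \ref{th:suff}). It is also necessary when the target has a regular boundary (Theorem \ref{th:nec}).
\item Under a hyperbolicity and transversality assumption, which is generic in the plane, we prove that a strict polynomial solution exists if and only if the weak property holds with a margin (Theorem \ref{th:poly}). This is our main result. Under the same hypotheses the conditions of \cite{PR,Xue} may have no $\mathcal C^1$ solution at all.
\end{enumerate}

\subsection*{Related Work}
Densities were introduced by Rantzer \cite{Ran}. Converse results for almost everywhere stability, with non-polynomial certificates, appear in \cite{VM,MK}. The obstruction caused by saddles with negative divergence is known from the work of Angeli \cite{Ang}. Angeli and Praly \cite{AP} circumvent it for gradient-like systems with isolated equilibria, by examining the linearization at each equilibrium.

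Converse theorems for safety and reach-avoid properties of \emph{all} initial states are given in \cite{PR,Rat,MLFL}. For stochastic differential equations, Xue \cite{Xue26} obtains complete polynomial certificates for strict probability thresholds under uniform ellipticity, and \cite{KMS} characterizes almost sure reachability by measurable certificates. To our knowledge, no polynomial condition was known to be complete for the deterministic weak property, even for generic planar systems.

We borrow several ideas from hyperbolic dynamics. Bowen and Ruelle \cite{BR} proved that a hyperbolic basic set of a $\mathcal C^2$ flow attracts a set of positive volume only if it is an attractor, and Theorem \ref{th:poly} turns this phenomenon into polynomial inequalities. Integration by parts along unstable directions is used in linear response theory, see \cite{NT}. We implement it with the Riccati equation of Kalman and Bucy \cite{KB}. Indefinite quadratic forms as tests for hyperbolicity go back to Lewowicz \cite{Lew}, and our matrix inequality is dual to the dominance inequality of \cite{FS}. Our assumption is a flow version of Ma\~n\'e's transversality condition \cite{Man}, and Lemma \ref{lem:shadow} is a local form of Pilyugin's shadowing theorem \cite{Pil}. The separation of functions from invariant measures follows \cite{Sul,PR}. We prove the versions that we need.

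\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm of a linear or bilinear map, and $\preceq$ for the semidefinite order. The symbols $\dv$, $\nabla$, $\nabla^2$ and $D$ denote divergence, gradient, Hessian and Jacobian. The complement of a set $\mathcal A\subseteq\R^n$ is $\mathcal A^c$. All certificate functions are defined on $\R^n$.

\subsection{Problem Statement}
Consider the system
\begin{equation}\label{sys}
\dot x=f(x),\qquad f\in\mathcal C^2(\R^n,\R^n),
\end{equation}
with a bounded open safe set $\X$, an open initial set $\X_0\subseteq\X$ and a compact target $\X_r\subseteq\X$. Put
\[\K=\overline{\X\setminus\X_r}=\overline\X\setminus\intr\X_r,\]
and let $\N_\eta$ be the open $\eta$-neighborhood of $\K$. Only the values of $f$ near $\overline\X$ matter, so we take $f$ to have compact support. Its flow $\phi_t$ is then defined for all $t\in\R$ and is $\mathcal C^2$. We set $\ell=\max\|Df\|$ and $J_t=\det D\phi_t$.

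\begin{definition}[Strong and Weak Properties]
A state $a$ is \emph{successful} if there is $T>0$ with $\phi_T(a)\in\X_r$ and $\phi_{[0,T]}(a)\subseteq\X$. The \emph{strong} (\emph{weak}) reach-avoid property holds if every (almost every) $a\in\X_0$ is successful.
\end{definition}

\begin{definition}[Margin]
The weak property holds \emph{with a margin} if, for some $\eta>0$, it holds for the sets
\begin{align*}
\X_0^\eta&=\{x\mid\dist(x,\X_0)<\eta\},\\
\X^\eta&=\{x\mid\dist(x,\X^c)>\eta\},\\
\X_r^\eta&=\{x\mid\dist(x,\X_r^c)\ge\eta\}.
\end{align*}
\end{definition}

A margin does not perturb the dynamics, and it allows failing states in $\X_0$. The next assumption is used only for the polynomial converse. Let $E^\pm(x)$ be the space of vectors $v$ such that $D\phi_t(x)v\to0$ as $t\to\pm\infty$.

\begin{assumption}\label{as}
If $\phi_t(x)\in\K$ for all $t\in\R$, then
\[E^+(x)+E^-(x)+\R f(x)=\R^n.\]
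\end{assumption}

This equality holds at hyperbolic equilibria, on hyperbolic cycles and horseshoes, and along transverse intersections of their stable and unstable manifolds. By the Poincar\'e--Bendixson theorem, a planar system satisfies Assumption \ref{as} if its equilibria and cycles are hyperbolic and it has no saddle connection. This is generic by the Kupka--Smale theorem.

\subsection{Conditions for Reach-avoid Verification}
The conditions to be improved involve a continuous $\lambda$ and a density $\rho\in\mathcal C^1$ satisfying
\begin{equation}\label{den}
\begin{cases}
\dv(\rho f)\ge\lambda\rho&\text{on }\K,\\
\rho\le0&\text{on }\partial\X.
\end{cases}
\end{equation}

\begin{proposition}[Theorems 1 and 2, \cite{Xue}]\label{pr:xue}
Suppose that \eqref{den} holds and $\rho>0$ on $\X_0$. The weak reach-avoid property holds if either
\begin{enumerate}
\item[(a)] $\lambda>0$ on $\K$, or
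\item[(b)] $\lambda\ge0$ and $\rho\le\dv(\rho_2f)$ on $\K$ for some $\rho_2\in\mathcal C^1$.
\end{enumerate}
\end{proposition}

The condition of \cite[Corollary 3.8]{PR} implies the first of these, as shown in \cite{Xue}. We record what \eqref{den} gives for a rate of arbitrary sign.

\begin{lemma}\label{lem:liou}
Suppose that \eqref{den} holds, $a\in\X$ and $\rho(a)>0$. If $a$ is not successful, then for all $t\ge0$ we have $\phi_t(a)\in\K$ and
\begin{equation}\label{liou}
\rho(\phi_t(a))J_t(a)\ge\rho(a)\exp\int_0^t\lambda(\phi_s(a))\,ds.
\end{equation}
\end{lemma}
\begin{proof}
Liouville's formula gives $\frac{d}{dt}[\rho(\phi_t)J_t]=\dv(\rho f)(\phi_t)J_t$. Hence \eqref{liou} holds as long as the trajectory has stayed in $\K$, and during that time it avoids $\partial\X$. If it ever lies outside $\K$, it therefore visits $\X\setminus\K=\intr\X_r$ before leaving $\X$, and $a$ is successful.
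\end{proof}

\begin{proposition}\label{pr:lim}
Let $\dv f\le0$ on $\K$. If \eqref{den} holds together with (a) or (b), then every $a\in\X$ with $\rho(a)>0$ is successful. Thus Proposition \ref{pr:xue} applies only if the strong property holds.
\end{proposition}
\begin{proof}
Suppose that $a$ is not successful. In case (a) put $\rho_2=\rho/\min_\K\lambda$. In both cases Lemma \ref{lem:liou} gives $\frac d{dt}[\rho_2(\phi_t)J_t]\ge\rho(\phi_t)J_t\ge\rho(a)$ along the trajectory of $a$, for all $t\ge0$. This is impossible, since $\rho_2$ is bounded on $\K$ and $0<J_t\le1$.
\end{proof}

\section{Reach-avoid Verification}
We first give the new condition and show that it characterizes the weak property for regular targets. We then prove that polynomial solutions suffice under Assumption \ref{as} and a margin.

\subsection{Weak Reach-avoid Verification}
Besides Liouville's formula, we need an estimate for a Riccati equation.

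\begin{lemma}\label{lem:ric}
Let $\epsilon>0$ and $m\ge1$. On $[0,T]$ let $A,B$ be continuous matrix functions and $P$ a symmetric Lipschitz one, with $\|A\|\le m\epsilon$, $0\preceq B\preceq m\epsilon I$, $\|P\|\le1$ and
\[\dot P\preceq AP+PA^\top+B-2\epsilon I\quad\text{a.e.}\]
Then the solution of
\begin{equation}\label{ric}
\dot\Sigma=A\Sigma+\Sigma A^\top-\epsilon\Sigma^2+B,\quad\Sigma(0)=3mI
\end{equation}
exists on $[0,T]$, and $0\preceq\Sigma\preceq3mI$ and $0\preceq\Sigma-P\preceq4mI$. The transition matrix $\Phi$ of $F=A-\epsilon\Sigma$ satisfies
\[\|\Phi(t,s)\|\le6m\,e^{-\epsilon(t-s)},\qquad s\le t.\]
\end{lemma}
\begin{proof}
By variation of constants, a symmetric $E$ with $E(0)\succeq0$ and $\dot E\succeq GE+EG^\top$ remains positive semidefinite. Taking $G=A-\frac\epsilon2\Sigma$ gives $\Sigma\succeq0$. For $E=3mI-\Sigma$ and $G=A-3m\epsilon I$, the matrix $\dot E-GE-EG^\top$ equals
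\[\epsilon E^2+9m^2\epsilon I-3m(A+A^\top)-B\succeq0.\]
So $\Sigma\preceq3mI$, the solution exists on $[0,T]$, and $\|F\|\le4m\epsilon$.

Let $\Delta=\Sigma-P\preceq4mI$. Since $\Sigma\Delta+\Delta\Sigma-\Sigma^2=\Delta^2-P^2$ and $P^2\preceq I$,
\[\dot\Delta\succeq F\Delta+\Delta F^\top+\epsilon\Delta^2+\epsilon I.\]
Taking $E=\Delta-\frac1{8m}I$ and $G=F$ gives $\Delta\succeq\frac1{8m}I$. Along $\dot v=Fv$ we now have
\[\tfrac d{dt}(v^\top\Delta^{-1}v)\le-\epsilon v^\top(I+\Delta^{-2})v\le-2\epsilon v^\top\Delta^{-1}v.\]
Hence $|v(t)|^2\le32m^2e^{-2\epsilon(t-s)}|v(s)|^2$.
\end{proof}

For a symmetric matrix function $S\in\mathcal C^1$ and $\gamma\ge0$, define
\[\M_\gamma S=(Df-\gamma I)S+S(Df-\gamma I)^\top-\sum_if_i\frac{\partial S}{\partial x_i}.\]

\begin{theorem}\label{th:suff}
Let $\lambda$ be continuous, of arbitrary sign, and let $\rho\in\mathcal C^1$ satisfy \eqref{den} and be positive almost everywhere on $\X_0$. Put $\D=\{x\in\K\mid\rho(x)\ge0\}$. Suppose that there are $\gamma\ge0$, $\epsilon>0$ and a symmetric $S\in\mathcal C^1$ with
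\begin{equation}\label{lmi}
\|S\|<1,\qquad\M_\gamma S\succ2\epsilon I\qquad\text{on }\D.
\end{equation}
Fix $m\ge1$ and $H>0$ with $\|Df-\gamma I\|<m\epsilon$ and $\|D^2f\|<H$ on $\D$, and set
\[\beta=4nm+8000\,nm^6H/\epsilon.\]
If there are $V\in\mathcal C^1$, $U\in\mathcal C^2$ and a continuous $\omega$ such that, on $\D$,
\begin{equation}\label{sec}
\begin{cases}
|\nabla U|\le\omega,\qquad\nabla^2U\succeq-\omega I,\\
\lambda+\nabla V\cdot f+\tr(S\nabla^2U)>\beta\omega,
\end{cases}
\end{equation}
then the weak reach-avoid property holds.
\end{theorem}
\begin{proof}
For $j\ge1$ let
\[Z_j=\{a\in\X\mid\rho(a)\ge1/j,\ \phi_t(a)\in\D\ \forall t\ge0\}.\]
By Lemma \ref{lem:liou} it suffices to show that each $Z=Z_j$ is null, and we may assume $Z\neq\emptyset$. Choose $\eta>0$ such that \eqref{lmi} and the bounds defining $m$ and $H$ hold on the open $2\eta$-neighborhood of $\D$. Let $W_t$ be the open set of states whose trajectories stay in this neighborhood during $[0,t]$.

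\emph{Step 1: the second-order term is bounded by a divergence.} For $a\in W_t$ apply Lemma \ref{lem:ric} with $A_s=Df(\phi_s(a))-\gamma I$, $B=0$ and $P_s=S(\phi_s(a))$. Put $M_s=D\phi_s(a)$ and $Q_s=M_s^{-1}\Sigma_s$. These matrices are $\mathcal C^1$ in $a$. From \eqref{ric},
\begin{equation}\label{Q}
\dot Q=Q(F-\gamma I)^\top,\qquad Q_0=3mI.
\end{equation}
Thus $M_sQ_t=e^{-\gamma(t-s)}\Sigma_s\Phi(t,s)^\top$, and
\begin{equation}\label{MQ}
\|M_sQ_t\|\le18m^2e^{-\epsilon(t-s)},\qquad0\le s\le t.
\end{equation}

Let $e_1,\dots,e_n$ be the standard basis, and let $\partial^i$ denote the derivative with respect to $a$ in the direction $Q_te_i$. By \eqref{MQ}, $\|\partial^iA_s\|\le18m^2He^{-\epsilon(t-s)}$. Differentiating \eqref{ric} gives
\[\partial^i\Sigma_t=\int_0^t\!\Phi(t,s)\big[(\partial^iA_s)\Sigma_s+\Sigma_s(\partial^iA_s)^\top\big]\Phi(t,s)^\top ds.\]
Hence $\|\partial^i\Sigma_t\|\le1296m^5H/\epsilon$ and $\|\partial^iF_t\|\le1314m^5H$.

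Let $b_t$ be the vector whose $i$th entry is the divergence, with respect to $a$, of $Q_te_i$. By \eqref{Q},
\[\dot b_t=(F_t-\gamma I)b_t+\sum_i(\partial^iF_t)e_i,\qquad b_0=0.\]
The forcing term has norm at most $1314nm^5H$, and the same holds at earlier times because $W_t\subseteq W_s$ for $s\le t$. The bound on $\Phi$ yields $|b_t|\le8000nm^6H/\epsilon$.

The $\mathcal C^1$ vector field $Y_t(a)=Q_t\nabla U(\phi_t(a))$ on $W_t$ satisfies
\[\dv Y_t=b_t\cdot\nabla U+\tr(\Sigma_t\nabla^2U),\]
where the derivatives of $U$ are evaluated at $\phi_t(a)$. So $\dv Y_t$ is bounded on $W_t$, uniformly in $t$. For $a\in Z$, the first line of \eqref{sec} and $0\preceq\Sigma_t-P_t\preceq4mI$ give
\begin{equation}\label{divY}
\dv Y_t(a)\ge\big[\tr(S\nabla^2U)-\beta\omega\big](\phi_t(a)).
\end{equation}

\emph{Step 2: $\int_Z\dv Y_t\to0$ as $t\to\infty$.} The function
\[\chi_t(a)=\max\Big\{0,\,1-\eta^{-1}\max_{0\le s\le t}\dist(\phi_s(a),\D)\Big\}\]
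is Lipschitz and has compact support in $W_t$. Wherever it is differentiable in $W_t$,
\[|\nabla\chi_t\cdot Y_t|\le\eta^{-1}\max_{0\le s\le t}|M_sY_t|,\]
which is bounded uniformly in $t$ by \eqref{MQ}. Therefore the functions $u_t=\dv(\chi_tY_t)$, extended by zero, are bounded in $L^\infty(\R^n)$.

By \eqref{MQ} with $s=0$, $\chi_tY_t\to0$ uniformly. For smooth $\varphi$ with compact support we get $\int u_t\varphi=-\int\chi_tY_t\cdot\nabla\varphi\to0$. Such functions are dense in $L^1$, so $\int_Zu_t\to0$. On $Z$ the function $\chi_t$ attains its maximum $1$. Hence $\nabla\chi_t=0$ and $u_t=\dv Y_t$ almost everywhere on $Z$, which proves the claim.

\emph{Step 3: averaging.} Inequality \eqref{liou} holds on $Z$, since these trajectories stay in $\K$. Together with $s\le e^s$ and $\int_ZJ_t=\vol\phi_t(Z)$, it gives
\[\int_Z\int_0^t\lambda(\phi_s(a))\,ds\,da\le j\vol(\K)\max_\D\rho.\]
The last inequality in \eqref{sec} holds with a uniform gap $\alpha>0$ on the compact set $\D$. Evaluate it at $\phi_s(a)$, use \eqref{divY}, and integrate over $Z\times[0,t]$:
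\begin{align*}
\alpha t\vol(Z)\le{}&\vol(\K)\big(j\max_\D\rho+2\max_\D|V|\big)\\
&+\int_0^t\int_Z\dv Y_s\,da\,ds.
\end{align*}
By Step 2 the right-hand side is $o(t)$. Thus $\vol(Z)=0$.
\end{proof}

Condition \eqref{lmi} does not by itself restrict the system, because $S=-\frac12I$ satisfies it for $\gamma>\ell$ and small $\epsilon$. With $V=U=\omega=0$, condition \eqref{sec} reads $\lambda>0$. So Theorem \ref{th:suff} contains Proposition \ref{pr:xue}(a). The next result shows that, for regular targets, its hypotheses can be met whenever the weak property holds. The proof uses a discounted value function, a standard device for converse theorems (cf.\ \cite{Xue26}).

\begin{theorem}\label{th:nec}
Let $\X_r=\{g\le0\}$, where $g\in\mathcal C^1$ and $\nabla g\ne0$ on $\{g=0\}$. The weak reach-avoid property holds if and only if the hypotheses of Theorem \ref{th:suff} can be satisfied.
\end{theorem}
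\begin{proof}
Assume the weak property. The states whose trajectories meet $\{g=0\}$ at a point where $\nabla g\cdot f=0$ are critical values of the $\mathcal C^1$ map $(t,y)\mapsto\phi_{-t}(y)$ from the $n$-dimensional manifold $\R\times\{g=0\}$ to $\R^n$. By Sard's theorem they form a null set. So almost every trajectory from $\X_0$ enters $\intr\X_r$ before leaving $\X$.

Take smooth $\mu,\theta:\R^n\to[0,1]$ that are positive exactly on $\X$ and on $\intr\X_r$, respectively. Let $\psi_t$ be the flow of $\mu f$. Choose $c$ larger than $1+\max|\dv f|$ and than the Lipschitz constant of $\mu f$, and put
\[\rho(x)=\int_0^\infty e^{-ct}\theta(\psi_t(x))\,dt.\]
Then $\rho$ is $\mathcal C^1$ and nonnegative. The flow $\psi_t$ fixes $\partial\X$ pointwise and reparametrizes the trajectories inside $\X$. Hence $\rho=0$ on $\partial\X$ and $\rho>0$ almost everywhere on $\X_0$. Moreover $\mu\nabla\rho\cdot f=c\rho-\theta$, so $\nabla\rho\cdot f\ge c\rho$ on $\X\setminus\X_r$, and by continuity on $\K$. Thus \eqref{den} holds with $\lambda=1$, and we take $S=-\frac12I$ and $V=U=\omega=0$ as above. The other implication is Theorem \ref{th:suff}.
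\end{proof}

This converse does not give a finite certificate. If $\dv f\le0$, Proposition \ref{pr:lim} forces such a density to vanish at every failing state of $\X_0$. It can then be a polynomial only if those states lie in an algebraic hypersurface. The second-order term in \eqref{sec} removes this obstacle.

\subsection{Completeness of Polynomial Certificates}
We call a solution of the conditions in Theorem \ref{th:suff} \emph{strict} if $\rho>0$ on $\overline{\X_0}$ and both inequalities in \eqref{den} are strict. Assumption \ref{as} is in force throughout this subsection. We need four lemmas.

For $x,\xi\in\R^n$ write $\xi(t)=D\phi_t(x)^{-\top}\xi$. Then $\xi(t)\cdot f(\phi_t(x))$ is constant. For $\zeta(t)=e^{\gamma t}\xi(t)$ we have
\begin{equation}\label{adj}
\tfrac d{dt}\big[\zeta^\top S(\phi_t(x))\zeta\big]=-\zeta^\top(\M_\gamma S)(\phi_t(x))\,\zeta.
\end{equation}

\begin{lemma}\label{lem:form}
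There are $k,\gamma_0>0$ and a symmetric $S_0\in\mathcal C^1$ such that
\begin{equation}\label{S0}
\|S_0\|<1,\quad\M_0S_0+kff^\top\succ2\gamma_0I\quad\text{on }\K.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the compact set of pairs $(x,\xi)$ with $x\in\K$, $|\xi|=1$ and $\xi\cdot f(x)=0$. There is $T_0$ such that $\max_{|t|\le T_0}|\xi(t)|\ge2$ whenever $(x,\xi)\in\mathcal A$ and $\phi_{[-T_0,T_0]}(x)\subseteq\K$. Otherwise a limit of counterexamples would have its whole orbit in $\K$ and $|\xi(t)|\le2$ for all $t$. Since $\xi\cdot v=\xi(t)\cdot D\phi_t(x)v$, the unit vector $\xi$ would be orthogonal to $E^\pm(x)$ as well as to $f(x)$, contrary to Assumption \ref{as}.

By iteration, $\max_{|t|\le jT_0}|\xi(t)|\ge2^j$ if $\phi_{[-jT_0,jT_0]}(x)\subseteq\K$. Fix $j$ so large that $T=jT_0+1$ satisfies $4^je^{-2\ell}>2T$. Then $\int_{-T}^T|\xi(t)|^2dt>2T$ whenever $(x,\xi)\in\mathcal A$ and $\phi_{[-T,T]}(x)\subseteq\K$.

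Let $\theta\ge0$ be smooth with zero set $\K$. For $p>0$ put
\[h_\pm(t)=|\xi(t)|^2\exp\Big(\pm p\int_0^t\theta(\phi_s(x))\,ds\Big),\]
and define $S_0\in\mathcal C^1$ by
\[\xi^\top S_0(x)\xi=\int_0^T(T-t)\big[h_-(-t)-h_+(t)\big]dt.\]
Replacing $(x,\xi)$ by $(\phi_s(x),\xi(s))$ turns $h_\pm(t)$ into $h_\pm(t+s)\exp(\mp p\int_0^s\theta)$. For $x\in\K$ the last factor has zero derivative at $s=0$. So \eqref{adj} and an integration by parts give, on $\mathcal A$,
\[\xi^\top(\M_0S_0)\xi=\int_0^T\big[h_-(-t)+h_+(t)\big]dt-2T.\]
The right-hand side is continuous and is nondecreasing in $p$. It is positive if $\phi_{[-T,T]}(x)\subseteq\K$, and otherwise it tends to infinity with $p$. By compactness it is positive on all of $\mathcal A$ for some $p$. By compactness again, $\M_0S_0+kff^\top\succ0$ on $\K$ for large $k$. Scaling $S_0$ and $k$ gives \eqref{S0}.
\end{proof}

A \emph{$\delta$-path} is a continuous, piecewise $\mathcal C^1$ curve $x:[0,T]\to\N_\delta$ with $|\dot x-f(x)|\le\delta$.

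\begin{lemma}\label{lem:shadow}
There are $C_1,\delta_0>0$ such that, for every $\delta$-path $x$ with $\delta\le\delta_0$, some trajectory $z$ of \eqref{sys}, with time reparametrized increasingly, satisfies $|z(t)-x(t)|\le C_1\delta$ on $[0,T]$.
\end{lemma}
\begin{proof}
For small $\delta_0$, \eqref{S0} allows us to apply Lemma \ref{lem:ric} with $A=Df(x)$, $B=kf(x)f(x)^\top$, $P=S_0(x)$, $\epsilon=\gamma_0$ and an $m$ independent of the path. Given $e\in L^\infty([0,T],\R^n)$, solve
\begin{align*}
\dot w&=Fw+e,&w(0)&=0,\\
\dot y&=-F^\top y+\epsilon w,&y(T)&=0,
\end{align*}
and put $v=w+\Sigma y$ and $\tau=kf(x)\cdot y$. By \eqref{ric},
\[\dot v=Av+\tau f(x)+e.\]
The pair $(v,\tau)$ is linear in $e$. The bound on $\Phi$ gives $\|v\|_\infty+\|\tau\|_\infty\le C\|e\|_\infty$, with $C$ independent of the path and of $T$.

Consider the map
\[e\mapsto f(x)-\dot x+\big[(1+\tau)(f(x+v)-f(x))-Av\big]\]
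on the ball $\|e\|_\infty\le2\delta$. The bracket vanishes at $e=0$ and has Lipschitz constant $O(\delta)$. For small $\delta_0$ the map is therefore a contraction of the ball. At its fixed point, $z=x+v$ satisfies $\dot z=(1+\tau)f(z)$, with $|\tau|\le\frac12$ and $|v|\le2C\delta$.
\end{proof}

Suppose that the weak property holds with margin $\eta$. Let $\mathcal P$ consist of $\X_0^\eta$ and of all points $\phi_t(a)$ with $t\ge0$, $a\in\X_0^\eta$ and $\phi_{[0,t]}(a)\subseteq\N_\eta$. Then:
\begin{enumerate}
\item[(P1)] $\dist(z,\X^c)\ge\eta$ for all $z\in\mathcal P$;
\item[(P2)] $\mathcal P$ meets no open set all of whose forward trajectories remain in $\N_\eta$.
\end{enumerate}
Indeed, $\N_\eta\cap\X_r^\eta=\emptyset$. If either statement were false, continuity of the flow would give a nonempty open subset of $\X_0^\eta$ whose trajectories do not reach $\X_r^\eta$ within $\X^\eta$.

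The next lemma smooths a perturbed reachable set, in the spirit of \cite{Rat}.

\begin{lemma}\label{lem:rho}
If the weak property holds with margin $\eta$, then for every $r>0$ there are polynomials $\lambda,\rho$ satisfying \eqref{den} strictly, such that $\rho>0$ on $\overline{\X_0}$ and $\dist(x,\mathcal P)<r$ for all $x\in\D$.
\end{lemma}
\begin{proof}
Take $0<\delta\le\delta_0$ with $(C_1+1)\delta<\min\{r,\eta\}$. Let $\mathcal R$ consist of $\X_0^\delta$ and the endpoints of all $\delta$-paths starting in $\X_0^\delta$. This set is open, since we may vary the starting point while keeping the function $\dot x-f(x)$ of time fixed. By Lemma \ref{lem:shadow}, each point of $\mathcal R$ is within $C_1\delta$ of $\mathcal P$.

Let $u$ be the convolution of the indicator of $\mathcal R$ with a smooth probability density supported in the ball of radius $\sigma$ about the origin, where $\sigma<\delta/2$ and $4\ell\sigma\le\delta$. Then $u=1$ on $\overline{\X_0}$, and $u(x)>0$ implies $\dist(x,\mathcal P)<\min\{r,\eta\}$. By (P1), $u=0$ on $\partial\X$.

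Let $x\in\K$ and $|v-f(x)|\le\delta/2$. If $|y-x|\le\sigma$ and $s|v|\le\sigma$ with $s\ge0$, then $t\mapsto y+tv$ is a $\delta$-path on $[0,s]$. So $y\in\mathcal R$ implies $y+sv\in\mathcal R$, and consequently $\nabla u(x)\cdot v\ge0$. Minimizing over $v$ gives
\[\nabla u\cdot f\ge\tfrac\delta2|\nabla u|\quad\text{on }\K.\]
By Sard's theorem $u$ has a regular value $c\in(0,1)$. For $\rho=u-c$ we have $\nabla\rho\cdot f>0$ on $\K\cap\{\rho=0\}$. Hence $\nabla\rho\cdot f+p\rho^2>0$ on $\K$ for large $p$. This is the first inequality of \eqref{den}, in strict form, with $\lambda=\dv f-p\rho$. Finally, approximate $\lambda$ uniformly and $\rho$ in $\mathcal C^1$ on $\overline\X$ by polynomials. The strict inequalities and the inclusion $\D\subseteq\{u>0\}$ persist.
\end{proof}

A vector $\xi$ is a \emph{normal} to a compact set $\Gamma$ at $y\in\Gamma$ if there is $c\ge0$ with $\xi\cdot(x-y)\le c|x-y|^2$ for all $x\in\Gamma$. For example, $z-y$ is a normal at any point $y\in\Gamma$ nearest to $z$.

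\begin{lemma}\label{lem:stab}
There are $r_0,C_2>0$, depending only on $f$ and $\gamma_0$, with the following property. Let $\Gamma\subseteq\K$ be nonempty, compact and invariant, and let $S$ satisfy the inequalities \eqref{lmi} on $\Gamma$ with $0\le\gamma\le\gamma_0$. Suppose that $\xi^\top S(y)\xi\le0$ for every normal $\xi$ at every $y\in\Gamma$. Then $\dist(x,\Gamma)\le r_0$ implies
\[\dist(\phi_t(x),\Gamma)\le C_2\dist(x,\Gamma),\qquad t\ge0.\]
\end{lemma}
\begin{proof}
Let $\xi$ be a normal at $y$. The orbit of $y$ lies in $\Gamma$, so $\xi\cdot f(y)=0$. Since $\phi_t$ is a $\mathcal C^2$ diffeomorphism preserving $\Gamma$, the vector $\xi(t)$ is a normal at $\phi_t(y)$. Hence $\zeta^\top S\zeta\le0$ at all times, and \eqref{adj} gives
\begin{equation}\label{L2}
2\epsilon\int_{-\infty}^0e^{2\gamma t}|\xi(t)|^2dt\le|\xi|^2.
\end{equation}
By \eqref{S0}, the function $q(t)=\xi(t)^\top S_0(\phi_t(y))\xi(t)$ satisfies
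\[\dot q\le-2\gamma_0|\xi(t)|^2\le-2\gamma_0|q|.\]
If $q(t_0)>0$, then $|\xi(t)|^2\ge q(t_0)e^{2\gamma_0(t_0-t)}$ for $t\le t_0$, which contradicts \eqref{L2}. So $q\le0$ throughout, and for $T>0$
\[2\gamma_0\int_{-T-1}^{-T}|\xi(t)|^2dt\le|q(-T)|\le e^{-2\gamma_0T}|\xi|^2.\]
The integral is at least $e^{-2\ell}|\xi(-T)|^2$. We can thus fix $T$, depending only on $\ell$ and $\gamma_0$, such that every normal satisfies
\begin{equation}\label{contr}
|D\phi_T(\phi_{-T}(y))^\top\xi|=|\xi(-T)|\le\tfrac14|\xi|.
\end{equation}

Let $\dist(x,\Gamma)\le r_0$, and let $z(s)$ run at unit speed along the segment from a nearest point of $\Gamma$ to $x$. The function $G(s)=\dist(\phi_T(z(s)),\Gamma)$ is Lipschitz, with $G(0)=0$ and $G\le e^{\ell T}r_0$. Consider an interior parameter $s$ at which $G$ is differentiable. If $G(s)=0$, then $G'(s)=0$. Otherwise let $y\in\Gamma$ be nearest to $\phi_T(z(s))$, and let $\xi$ be the corresponding unit normal. The function $|\phi_T(z(\cdot))-y|$ touches $G$ from above at $s$, so
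\[|G'(s)|\le|D\phi_T(z(s))^\top\xi|.\]
Also $|z(s)-\phi_{-T}(y)|\le e^{2\ell T}r_0$. Since $D\phi_T$ is Lipschitz, \eqref{contr} gives $|G'|\le\frac12$ once $r_0$ is small in terms of $f$ and $T$. Thus $\dist(\phi_T(x),\Gamma)\le\frac12\dist(x,\Gamma)$. Iteration proves the lemma with $C_2=e^{\ell T}$.
\end{proof}

\begin{theorem}\label{th:poly}
Under Assumption \ref{as}, the following are equivalent.
\begin{enumerate}
\item[(i)] The weak reach-avoid property holds with a margin.
\item[(ii)] The conditions of Theorem \ref{th:suff} have a strict solution in which $\lambda,\rho,S,V,U,\omega$ are polynomial.
\end{enumerate}
Moreover, under (i) the polynomials $\lambda,\rho$ can be chosen so that the following holds for every $\gamma\in(0,\gamma_0]$. Condition \eqref{lmi} has a polynomial solution for some $\epsilon>0$, and for \emph{every} solution of \eqref{lmi}, condition \eqref{sec} has a polynomial solution.
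\end{theorem}
\begin{proof}
Assume (ii). After a small positive constant is added to $\omega$, all inequalities are strict on compact sets, so they persist on neighborhoods of those sets. The sets $\X_0^\eta$, $\partial\X^\eta$ and $\overline{\X^\eta\setminus\X_r^\eta}$ lie within distance $\eta$ of $\overline{\X_0}$, $\partial\X$ and $\K$, respectively. By compactness, the part of $\overline{\X^\eta\setminus\X_r^\eta}$ where $\rho\ge0$ lies in any given neighborhood of $\D$ for small $\eta$. The signs of $\rho$ give $\overline{\X_0}\subseteq\X$, so $\X_0^\eta,\X_r^\eta\subseteq\X^\eta$ for small $\eta$. Theorem \ref{th:suff}, applied to these sets, gives (i).

Assume (i), with margin $\eta$. Take $\lambda,\rho$ from Lemma \ref{lem:rho} with $r=\min\{r_0,\eta/C_2\}$. We may assume $\D\neq\emptyset$. Let $0<\gamma\le\gamma_0$. A direct computation gives $\M_\gamma(ff^\top)=-2\gamma ff^\top$. Hence, on $\K$,
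\[\M_\gamma\Big(S_0-\frac k{2\gamma}ff^\top\Big)=\M_0S_0+kff^\top-2\gamma S_0\succ0.\]
Scaling and $\mathcal C^1$ approximation give a polynomial solution of \eqref{lmi} for some $\epsilon>0$.

Now let $S$ be any solution of \eqref{lmi}, with associated constant $\beta$. Consider the convex cone of continuous functions on $\D$ of the form
\begin{equation}\label{cone}
\nabla V\cdot f+\tr(S\nabla^2U)-\beta\omega,
\end{equation}
where $V\in\mathcal C^1$ and $(U,\omega)$ satisfies the first line of \eqref{sec}. We claim that it contains a strictly positive function. If not, the Hahn--Banach and Riesz theorems give a probability measure $\nu$ on $\D$ for which every function \eqref{cone} has a nonpositive integral.

Taking $U=\omega=0$ and $\pm V$ gives $\int\nabla V\cdot f\,d\nu=0$ for all $V\in\mathcal C^1$. Applied to $V\circ\phi_t$, this shows that $\int V\circ\phi_t\,d\nu$ is constant in $t$. So $\nu$ is invariant, and its support $\Gamma\subseteq\D$ is a compact invariant set.

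Let $\xi$ be a normal to $\Gamma$ at $y$, with constant $c$. The function
\[u(x)=\xi\cdot(x-y)-(c+1)|x-y|^2\]
vanishes at $y$ and is at most $-|x-y|^2$ on $\Gamma$. Put $C=\max_\D(|\nabla u|+\|\nabla^2u\|)$. For $p>0$, the pair $U=e^{pu}/p$, $\omega=Ce^{pu}$ satisfies the first line of \eqref{sec}. Therefore
\[\int e^{pu}\big[p\,\nabla u^\top S\nabla u+\tr(S\nabla^2u)-\beta C\big]d\nu\le0.\]
Divide by $p\int e^{pu}d\nu$ and let $p\to\infty$. Since $y$ lies in the support of $\nu$, the normalized measures $e^{pu}\nu$ converge to the point mass at $y$. We obtain $\xi^\top S(y)\xi\le0$.

By Lemma \ref{lem:stab}, every trajectory starting in the open $r$-neighborhood of $\Gamma$ remains in $\N_\eta$. By Lemma \ref{lem:rho}, this neighborhood meets $\mathcal P$. This contradicts (P2) and proves the claim.

Multiply the resulting $(V,U,\omega)$ by a large constant, so that \eqref{cone} exceeds $\max_\D|\lambda|$. Then \eqref{sec} holds. Add a small positive constant to $\omega$ to make all three inequalities strict. Approximating $V,U,\omega$ by polynomials in $\mathcal C^1,\mathcal C^2,\mathcal C^0$, respectively, completes the proof.
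\end{proof}

Given $\lambda$, the constraints on $\rho$ are convex. Given $\rho$, $\gamma$ and $\epsilon$, so is \eqref{lmi}, and given $S$, so is \eqref{sec}. For a density as in Theorem \ref{th:poly} and small $\gamma>0$, no alternation between the last two problems is needed. The corresponding semi-definite programs are listed in the Appendix.

\section{Examples}
Both examples have negative divergence and an equilibrium in $\X_0\setminus\X_r$. By Proposition \ref{pr:lim}, neither condition of Proposition \ref{pr:xue} has a solution.

\begin{example}
Consider $\dot x=x-x^3$, $\dot y=-2y$ with
\begin{align*}
\X&=\{x^2+y^2<2\},\qquad\X_0=\{x^2+y^2<\tfrac14\},\\
\X_r&=\{|x|\ge\tfrac12,\ x^2+y^2\le\tfrac32\}.
\end{align*}
Take $\rho=1-x^2-y^2$ and the negative rate $\lambda=-1-5x^2$. Then $\dv(\rho f)-\lambda\rho=2y^2(2-x^2)\ge0$ on $\overline\X$, so \eqref{den} holds, and $\D=\{|x|\le\frac12,\ x^2+y^2\le1\}$.

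For $\gamma=0$ and $S=\mathrm{diag}(\frac12,-\frac12)$ we have $\M_0S=\mathrm{diag}(1-3x^2,2)\succeq\frac14I$ on $\D$. We may take $\epsilon=\frac1{10}$, $m=30$ and $H=4$. With the corresponding $\beta$, let
\[U=2x^2,\quad\omega=\tfrac1{2\beta}+8\beta x^2,\quad V=(4+6\beta^2)x^2.\]
Then $|\nabla U|=4|x|\le\omega$ and $\nabla^2U\succeq0$. On $\D$ we have $\nabla V\cdot f\ge(6+9\beta^2)x^2$, so
\[\lambda+\nabla V\cdot f+\tr(S\nabla^2U)-\beta\omega\ge\tfrac12+(1+\beta^2)x^2.\]
Theorem \ref{th:suff} thus verifies the weak property with polynomials of degree at most two.
\end{example}

\begin{example}
Consider the damped Duffing oscillator $\dot x=y$, $\dot y=x-x^3-y$. Its energy $E=\frac12y^2-\frac12x^2+\frac14x^4$ satisfies $\dot E=-y^2$. Let
\[\X=\{E<1\},\quad\X_0=\{E<\tfrac12\},\quad\X_r=\{E\le-\tfrac18\}.\]
By LaSalle's principle, an orbit that lies in $\K$ for all time tends to the origin in both directions. It then has constant energy and equals the origin, which is a hyperbolic saddle. So Assumption \ref{as} holds.

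The set $\{E<\frac34\}$ is forward invariant. Every trajectory off the stable curve of the origin converges to one of the points $(\pm1,0)\in\intr\X_r$. Hence the weak property holds with a margin, and Theorem \ref{th:poly} provides a polynomial certificate.
\end{example}

\section{Conclusion}
For $\mathcal C^2$ systems we replaced the positive rate in the density condition of \cite{Xue} by an inequality that also takes unstable directions into account. The resulting condition is necessary and sufficient for the weak reach-avoid property when the target is regular. Under Assumption \ref{as}, its strict polynomial solutions characterize the property with a margin.

Several questions remain. The constant $\beta$ is crude, we give no degree bounds, and we have not tested the programs numerically. As in \cite{Xue}, the rate $\lambda$ must be fixed before the search for $\rho$ becomes convex. Polynomial completeness without Assumption \ref{as} is not addressed here.

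\section*{Appendix}
Suppose that $f$ is polynomial near $\overline\X$, and that $\overline{\X_0}=\{l\le0\}$, $\partial\X=\{h=0\}$ and $\K=\{h\le0,\ g\ge0\}$ for polynomials $l,h,g$. Let $g_0=R^2-|x|^2$ be positive on $\overline\X$. Write $\mathcal Q(g_1,\dots,g_s)$ for the set of matrix polynomials $\Theta+\sum_{i=0}^sg_i\Theta_i$, where $\Theta,\Theta_i$ are sums of squares of the appropriate size. It contains every symmetric matrix polynomial that is positive definite on $\{g_0\ge0,\dots,g_s\ge0\}$ \cite{SH}. Fix a tolerance $\epsilon_0>0$.

The program for $\rho$, given $\lambda$, is
\[\begin{cases}
\rho-\epsilon_0\in\mathcal Q(-l),\qquad-\rho-\epsilon_0\in\mathcal Q(h,-h),\\
\dv(\rho f)-\lambda\rho-\epsilon_0\in\mathcal Q(-h,g).
\end{cases}\]
With $\mathcal Q_\rho=\mathcal Q(-h,g,\rho)$, the program for $S$ is
\[(1-\epsilon_0)I\pm S\in\mathcal Q_\rho,\qquad\M_\gamma S-(2\epsilon+\epsilon_0)I\in\mathcal Q_\rho.\]
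The program for $(V,U,\omega)$ is
\[\begin{cases}
\begin{pmatrix}\omega&\nabla U^\top\\\nabla U&\omega I\end{pmatrix}\in\mathcal Q_\rho,\qquad\nabla^2U+\omega I\in\mathcal Q_\rho,\\[2mm]
\lambda+\nabla V\cdot f+\tr(S\nabla^2U)-\beta\omega-\epsilon_0\in\mathcal Q_\rho.
\end{cases}\]
Any solution of the three programs verifies the weak property by Theorem \ref{th:suff}. Conversely, under Assumption \ref{as} and a margin, the polynomials constructed in Theorem \ref{th:poly} satisfy every inequality strictly. They therefore solve these programs for small $\epsilon_0$ and a sufficiently large degree.

\end{document}
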